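# Learning Ising Models with Almost All Nodes Latent

Claude

*Autonomous unpublished manuscript*

## Abstract

How many nodes of a sparse graphical model must be observed in order to learn its entire graph, including the edges among the latent nodes? We answer this question for the zero-field ferromagnetic Ising model with a common coupling on a random $d$-regular graph with $n$ nodes, at every temperature above the critical one. For every fixed $\varepsilon>0$, the spins of $n^\varepsilon$ random nodes suffice to recover the graph exactly, using $n^{O(1/\varepsilon)}$ samples and time. For $\varepsilon\le1/4$, we also show that $n^{\Omega(1/\varepsilon)}$ samples are necessary. Hence the graph is learnable from polynomially many samples if and only if $n^{\Omega(1)}$ nodes are observed. In contrast, any method based on pairwise statistics of polynomially many samples needs $\Omega(\sqrt n)$ observed nodes.

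## 1 Introduction

In many networks only a small part of the nodes can be measured. A neural recording covers few of the cells in a circuit, and a survey reaches few members of a population. The latent nodes still transmit dependence between the observed ones, so one may hope to infer how they are connected.

For trees, the standard approach converts correlations into path lengths and assembles the tree from these lengths. It needs at least half of the nodes to be observed. A graph with cycles can be identifiable from a vanishing fraction of its nodes (Anandkumar, Hassidim, and Kelner 2013; Anandkumar and Valluvan 2013). These works leave open how small the observed set can be.

We consider the Ising model

$$
\mathbb P(\sigma)\propto\exp\Big(\beta\sum_{uv\in E(G)}\sigma_u\sigma_v\Big),\qquad \sigma\in\{-1,1\}^n, \tag{1}
$$

on a random $d$-regular graph $G$. The learner receives independent samples of the spins at $k$ random nodes and must output $G$.

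**Contributions:** We give an algorithm that recovers $G$ exactly from $k=n^\varepsilon$ observed nodes with $n^{O(1/\varepsilon)}$ samples and time (Theorem 1). We also prove that, for $k\le n^{1/4}$, every estimator needs more than $n^{\log n/(12\log k)}$ samples (Theorem 2). The two exponents agree up to a factor that does not depend on $\varepsilon$.

The difficulty is that the observed nodes are far from everything. Let $L=\log_{d-1}n$ be the typical distance in $G$. A latent node $x$ has many observed nodes within distance $\rho\approx(1-\varepsilon/2)L$. The path through $x$ between two of them has length about $2\rho$, so its contribution to their correlation is masked by unrelated paths of length about $L$.

For $m$ of these nodes the comparison reverses. The tree through $x$ has about $m\rho$ edges, whereas an unrelated connecting tree needs about $(m-1)L$. When $m$ is a large enough multiple of $1/\varepsilon$, the joint cumulant therefore reflects the neighborhood of $x$. We use this to make a group of observed nodes act as a single spin placed near $x$. Such groups let us measure path lengths around $x$, find its neighbors, and form new groups for those neighbors. All proofs are in the appendix.

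**Related works:** Latent trees can be learned efficiently from additive distances (Erdős et al. 1999; Choi et al. 2011). Anandkumar and Valluvan (2013) extended this approach to graphical models with cycles under correlation decay. They allow unequal couplings and external fields, but require the girth to be large compared with the distance from a latent node to the nearest observed nodes.

Anandkumar, Hassidim, and Kelner (2013) studied sparse Erdős–Rényi graphs when path lengths between observed nodes are measured directly. They obtained sublinear edit distance with about $n^{5/6}$ observed nodes, and consistent recovery with about $n^{11/12}$ when second shortest paths are also measured. They showed that about $\sqrt n$ observed nodes are necessary in their model.

Other guarantees concern models in which the latent nodes are few or adjacent to observed nodes (Chandrasekaran, Parrilo, and Willsky 2012; Bresler, Mossel, and Sly 2013; Bresler, Koehler, and Moitra 2019). The use of high-order moments to identify more latent variables than observed ones is familiar from overcomplete tensor decomposition (Bhaskara et al. 2014). The estimate $(m-1)L$ above parallels the Steiner tree asymptotics of Bollobás et al. (2004). Our cumulant bounds use the self-avoiding walk tree of Weitz (2006).

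To our knowledge, no earlier method learns the full graph of a bounded-degree Ising model from polynomially many samples of $o(\sqrt n)$ nodes. Our guarantee also covers the short cycles of $G$, and it holds when the distance to the nearest observed node is almost the diameter.

## 2 Problem Definition

We write $\operatorname{dist}$ for distance in $G$ and $B(x,r)$ for the ball of radius $r$ around $x$. Paths do not repeat nodes. The number of edges of a subgraph $F$ is $|F|$, and $\triangle$ denotes symmetric difference. An event holds *whp* if its probability tends to one as $n\to\infty$.

For a graph $H$ and a tuple $W$ of nodes, $\kappa_H(W)$ is the joint cumulant of their spins in model (1) on $H$. In particular, $\kappa_H(v,w)$ is a correlation.

### 2.1 System Model

Fix $d\ge3$, and put $\lambda=d-1$ and $\theta=\tanh\beta$. The graph $G$ is uniform among simple $d$-regular graphs on $n$ nodes. The $k$ observed nodes are chosen uniformly without replacement, independently of $G$.

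**Assumption 1.** The parameters $n,d,\theta$ are known, and $\theta$ is a constant with $0<\lambda\theta<1$.

The inequality says that the temperature is above the critical one. Given $N$ independent samples of the observed spins, the goal is to output a graph isomorphic to $G$ and to locate every observed node in it.

## 3 Identifiability of the Local Distances

Fix $\varepsilon\in(0,1/4]$ and suppose that $k\ge n^\varepsilon$. The first $\lfloor n^\varepsilon\rfloor$ observed nodes form the set $S$ of *landmarks*. Let $m$ be the smallest odd integer that is at least $8/\varepsilon$, and define

$$
L=\log_\lambda n,\quad \rho=\lfloor(1-\varepsilon/2)L\rfloor,\quad s=\frac{|S|\lambda^\rho}{n},\quad a_i=\lfloor L^{i/7}\rfloor\ \ (1\le i\le6),\quad R=\rho+a_4 .
$$

Thus $s=\Theta(n^{\varepsilon/2})$ and $\log L\ll a_1\ll\dots\ll a_6\ll L$. Asymptotic notation may depend on $d,\theta,\varepsilon$, and is uniform over nodes and tuples. We will represent a node $x$ by an approximation of the set

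$$A(x)=S\cap B(x,\rho).$$

### 3.1 Cumulants Are Local

**Definition 1 (Local graph).** For each node $x$, fix a breadth-first spanning tree $T_x$ rooted at $x$, chosen as a function of $G$. Depths, ancestors and descendants refer to $T_x$, and a node counts as its own descendant. The depth of an edge is the smaller depth of its ends. The *arm* of $v$ is the tree path from $x$ to $v$.

The *local graph* $\Gamma=\Gamma_x$ consists of $T_x$ and all edges of $G$ inside $B(x,L/5)$. We write $D$ for its distance and $C(v,w)=\kappa_\Gamma(v,w)$ for its correlations.

A node $v$ is *$(w,a)$-clean* if both of the following hold:

- No non-tree edge meets its arm at depth greater than $a$.
- Every path of length at most $R$ from $w$ to its arm first meets the arm at depth at most $a$.

**Lemma 1.** *Whp $G$ is connected and the following hold for every $x$.*

*(a) For all $\ell$, any two nodes are joined by $O(1+\lambda^\ell/n^{1-\varepsilon/4})$ paths of length at most $\ell$.*

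*(b) $\Gamma$ has at most one non-tree edge, called the extra edge. The sum of $\lambda^{-\mathrm{depth}(e)}$ over the edges $e\notin\Gamma$ of depth at most $R+a_6$ is at most $n^{-\varepsilon/3}$.*

*(c) For $\rho\le r\le R$, a node of depth $j\le a_6$ has $\Theta(\lambda^{r-j})$ descendants of depth $r$, and $\Theta(\lambda^{r-j})$ descendants in $B(x,r)$. Landmarks form a proportion $\Theta(s/\lambda^\rho)$ of either set.*

*(d) For every node $w$ and $a\in\{a_1,a_3\}$, all but $O(s\lambda^{-a})$ landmarks in $B(x,\rho+1)$ are $(w,a)$-clean. If $v$ is $(w,a)$-clean and $\operatorname{dist}(w,v)\le R$, every shortest path from $w$ to $v$ contains the arm of $v$ from depth $a$ onward.*

*(e) For $x'\ne x$, we have $|A(x)\setminus A(x')|=\Omega(s)$. For a neighbor $y$ of $x$, the set $A(y)$ differs from $\{v\in S:D(y,v)\le\rho\}$ in $O(s\lambda^{-a_3})$ elements.*

The next result says that most cumulants of order above $m$ near $x$ can be computed as if the graph were $\Gamma_x$. The same holds at low order when $x$ itself is included. For a $j$-tuple $\mathbf w$, define $W(\mathbf w)=\mathbf w$ if $j\ge m$, and $W(\mathbf w)=(x,\mathbf w)$ if $j<m$.

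**Proposition 1.** *Whp, for every $x$ and $j\in\{1,3,m+1,m+3\}$, all but an $O(\lambda^{-a_5})$ fraction of the tuples $\mathbf w\in(S\cap B(x,R))^j$ satisfy*

$$
|\kappa_G(W(\mathbf w))-\kappa_\Gamma(W(\mathbf w))|\le\theta^{j\rho+a_5}. \tag{2}
$$

We also need to rule out large cumulants with distant landmarks.

**Proposition 2.** *Whp, for every $x$, all but an $O(\lambda^{-a_3})$ fraction of the tuples $U\in(S\cap B(x,\rho+1))^m$ have the following property. At most $sn^{-\varepsilon/30}$ landmarks $w$ are at distance greater than $R-a_3$ from all arms of $U$ and satisfy $|\kappa_G(U,w)|\ge\theta^{(m+1)\rho+a_3}$.*

### 3.2 Measuring Distances with Probes

**Definition 2 (Probe).** A tuple $U\in S^m$ is a *probe at $x$* if its entries have depths in $[\rho-1,\rho+1]$, a common ancestor of depth $2a_2$, and distinct ancestors of depth $2a_2+a_1$. The probe *avoids* $v$ if $v$ does not descend from the probe's ancestor of depth $a_2$.

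A node $v'$ is a *twin* for the pair $(v,w)$ if $v$ and $v'$ have the same ancestor of depth $a_3$, and neither $w$ nor an end of the extra edge descends from that ancestor.

**Lemma 2.** *Let $U$ be a probe that avoids $v,v',w$ and the ends of the extra edge. Then $|\kappa_\Gamma(U,v')|\ge\theta^{m\rho+\operatorname{dist}(x,v')}$ and*

$$
\frac{|\kappa_\Gamma(U,v,v',w)|}{2|\kappa_\Gamma(U,v')|}\le(1+o(1))\,C(v,w). \tag{3}
$$

*If $v'$ is a twin for $(v,w)$, the ratio equals $(1+o(1))C(v,w)$. These statements also hold for the one-element tuple $U=(x)$, with no avoidance condition and with $m$ replaced by $0$. Moreover, for all $v,w$,*

$$
\theta^{D(v,w)}\le C(v,w)\le2\theta^{D(v,w)}. \tag{4}
$$

Since $\theta<1/2$, inequality (4) determines $D$ from an approximation of $C$. We round using the constant $\nu=\theta+1/2$, which satisfies $2\theta<\nu<1$.

**Definition 3 (State).** A *state for $x$* is a pair $(A,\mu)$, where $A\subseteq S$ satisfies $|A\triangle A(x)|\le s/L$ and $\mu$ is a distribution of one of two kinds.

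1. It is a distribution on $S^m$ whose first marginal has atoms of mass at most $L/s$. It gives total mass at least $0.9$ to the probes $U$ at $x$ with $\mu(U)\le(\lambda^{3a_2}/s)^m$. We then put $m_\mu=m$.
2. The node $x$ is observed, and $\mu$ is the point mass on $(x)$. We then put $m_\mu=0$.

Our algorithms use estimates $\hat\kappa$ such that

$$
|\hat\kappa(W)-\kappa_G(W)|\le\theta^{(m+4)L} \tag{5}
$$

for all tuples $W$ of at most $m+3$ observed nodes. Let $\mathcal E$ be the event that (5) and the conclusions of Lemma 1 and Propositions 1 and 2 hold.

> **Algorithm 1: Local Distances**
>
> **Input:** a state $(A,\mu)$.
>
> 1. Let $Q$ be the set of $w\in S$ for which $|\hat\kappa(U,w)|\ge2\theta^{(m_\mu+1)\rho+a_3}$ with probability at least $1/2$ over $U\sim\mu$.
> 2. For $v\in S$ and $v',w\in Q$, let $r(v,v',w)$ be a $\mu$-median of $|\hat\kappa(U,v,v',w)|/(2|\hat\kappa(U,v')|)$. An undefined ratio counts as zero.
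> 3. Let $r(v,w)$ be the $\lceil s\lambda^{-2a_3}\rceil$-th largest of the values $r(v,v',w)$, $v'\in Q$.
> 4. Let $\hat D(v,w)$ be the least integer $i$ with $r(v,w)\ge\nu\theta^i$, or $\infty$ if there is none.
>
> **Output:** $Q$ and $\hat D$.

The median removes the effect of atypical probes. Line 3 is a robust maximum, which is attained at the twins.

**Proposition 3.** *On $\mathcal E$, for large $n$, suppose that Algorithm 1 is given a state for $x$. Then there is a set $Z\subseteq S$ of size $O(s\lambda^{-a_4})$ such that*

$$(S\cap B(x,\rho+1))\setminus Z\ \subseteq\ Q\setminus Z\ \subseteq\ B(x,R).$$

*For every $w\in Q\setminus Z$, we have $\hat D(v,w)=D(v,w)$ for all but $O(s\lambda^{-a_3})$ landmarks $v\in B(x,\rho+1)$.*

## 4 Learning the Latent Graph

### 4.1 Finding the Neighbors of a Node

Suppose for a moment that $\Gamma$ is a tree, that $y$ is a neighbor of $x$, and that $u$ is a descendant of $y$ of depth $\rho+1$. The nodes of $B(x,\rho+1)$ within local distance $2\rho$ of $u$ are then exactly those within local distance $\rho$ of $y$. If $\Gamma$ has a cycle, some choices of $u$ give a larger set, so Algorithm 2 keeps the minimal sets.

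> **Algorithm 2: Neighbors**
>
> **Input:** a state $(A,\mu)$.
>
> 1. Run Algorithm 1.
> 2. For $w\in Q$, let $\rho+f(w)$ be the $\lceil s/\sqrt L\rceil$-th largest of the values $\hat D(v,w)$, $v\in A$. Put $\Sigma_i=\{w\in Q:f(w)=i\}$.
> 3. For $u\in\Sigma_{\rho+1}$, put $X(u)=\{v\in Q:f(v)\le\rho+1,\ \hat D(v,u)\le2\rho\}$.
> 4. Call $X(u)$ *supported* if $|X(u)\triangle X(u')|\le s/L^2$ for at least $s/L^2$ nodes $u'\in\Sigma_{\rho+1}$.
> 5. Scan the supported sets in order of increasing size. Keep $X$ unless $|X'\setminus X|\le s/L$ for some previously kept $X'$.
> 6. Let $\mu'$ be the law of $(u_1,\dots,u_m)$, where $u_1$ is uniform in $\Sigma_\rho$ and the other entries are independent and uniform in $P(u_1)=\{v\in\Sigma_\rho:\hat D(v,u_1)\le2(\rho-2a_2-1)\}$. If this set is empty, repeat $u_1$.
>
> **Output:** the pairs $(X,\mu')$ for the kept sets $X$.

**Proposition 4.** *On $\mathcal E$, for large $n$, Algorithm 2 turns any state for $x$ into exactly $d$ states, one for each neighbor of $x$.*

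The output meets the same definition as the input, so errors do not accumulate when the step is repeated.

### 4.2 Recovering the Whole Graph

> **Algorithm 3: Graph Recovery**
>
> 1. For each observed node $o$, put $A_o=\{w\in S:\hat\kappa(o,w)\ge\nu\theta^\rho\}$.
> 2. For one observed node $o$, store the state formed by $A_o$ and the point mass on $(o)$.
> 3. Apply Algorithm 2 once to each stored state. Identify an output with a stored state if their sets differ in at most $2s/L$ elements, and store it otherwise. In both cases, join it to the input state by an edge.
> 4. Give each label $o$ to the stored state whose set differs from $A_o$ in at most $2s/L$ elements.

The algorithm stops with failure if an operation is undefined or more than $n$ states are stored.

**Theorem 1.** *Let Assumption 1 hold, fix $\varepsilon\in(0,1/4]$, and put $\alpha=\log(1/\theta)/\log(d-1)$. Suppose that $k\ge n^\varepsilon$ and $N\ge n^{20\alpha/\varepsilon}$. Then whp Algorithm 3, run on the empirical cumulants, returns a graph isomorphic to $G$ with every observed node correctly located. It uses $O(Nn^{c})$ arithmetic operations for an absolute constant $c$.*

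### 4.3 The Necessary Number of Samples

**Theorem 2.** *Let Assumption 1 hold, and suppose that $2\le k\le n^{1/4}$ and $N\le n^{\log n/(12\log k)}$. Then every estimator returns a graph isomorphic to $G$ with probability $o(1)$.*

*Furthermore, for any $k$ and fixed $j$, suppose that an estimator uses only the empirical moments of order at most $j$ of polynomially many samples. If it succeeds with probability bounded away from zero, then $k=\Omega(n^{1/j})$.*

For $k=n^\varepsilon$ with $\varepsilon\le1/4$, the sample complexity therefore lies between $n^{1/(12\varepsilon)}$ and $n^{20\alpha/\varepsilon}$. For $k=n^{o(1)}$, it is superpolynomial. The second statement gives the $\sqrt n$ barrier for pairwise methods, and shows that moments of order at least $1/\varepsilon$ are unavoidable.

## 5 Conclusion and Future Work

A high-temperature ferromagnet on a random regular graph can be learned in polynomial time from any fixed positive power of its number of nodes, and a subpolynomial number of observed nodes does not suffice. Our algorithm relies on zero external field and on a common coupling, which turns correlations into integer distances. Unequal couplings, irregular degrees, and the best constant in the sample exponent remain open.

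---

## Appendix A: Proof of Lemma 1

We generate $G$ by the configuration model. It is simple with probability bounded away from zero, and $G$ is connected whp (Bollobás 2001). We treat the landmarks as independent uniform nodes, which are distinct whp. By Chernoff's bound, for any polynomially large family of sets $X$ determined by $G$, whp every member satisfies

$$
\tfrac12|X|s\lambda^{-\rho}-L^2\le|S\cap X|\le2|X|s\lambda^{-\rho}+L^2. \tag{6}
$$

**Counting subgraphs.** The *cycle rank* of a connected graph is its number of edges, minus its number of nodes, plus one. A graph of cycle rank $p$ has at most $2^p$ paths between two given nodes, since any two such paths differ by an element of the cycle space.

Consider rooted connected graphs with $e=O(L)$ edges, $O(1)$ leaves and cycle rank $p=O(1)$. All but $O(1)$ of their nodes have degree two, so there are $L^{O(1)}$ isomorphism types. For each type, the expected number of embeddings that send the root to $x$ is

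$$
O\big(n^{e-p}(d\lambda)^e/(dn-2e)^e\big)=O(\lambda^en^{-p}). \tag{7}
$$

Consequently, for every fixed integer $M$, whp

$$
\text{every connected subgraph with at most } ML\text{ edges has cycle rank at most }M+1. \tag{8}
$$

Indeed, a counterexample contains a connected leafless subgraph of cycle rank $M+2$, and the expected number of these is at most $n^{-1+o(1)}$.

**(a)** Put $\ell_0=\lfloor(1-\varepsilon/4)L\rfloor$ and $J=\lceil12/\varepsilon\rceil$. If two nodes are joined by more than $2^J$ paths of length at most $\ell_0$, the union of these paths has cycle rank greater than $J$. Start with one path, and repeatedly add a subpath of another that meets the current graph only at its ends.

After $J$ additions we have a graph of cycle rank $J$, with at most two leaves and at most $(J+1)\ell_0$ edges. By (7), the expected number of such subgraphs is at most $n^{2-(J+1)\varepsilon/4+o(1)}=o(1)$. This proves (a) for $\ell\le\ell_0$. For a longer path, first choose all but its last $\ell_0$ steps.

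**(b)** Expose the graph in breadth-first order from $x$. For $j\le R+a_6$, the number of non-tree edges of depth at most $j$ is dominated by a binomial variable with $O(\lambda^j)$ trials and success probability $O(\lambda^j/n)$. Two non-tree edges inside $B(x,L/5)$ therefore have probability $O(n^{-6/5})$, as in Lubetzky and Sly (2010).

By Chernoff's bound, whp there are $O(L+\lambda^{2j}/n)$ non-tree edges of depth $j$, for all $x$ and all such $j$. Edges outside $\Gamma$ have depth greater than $L/5-1$. The sum in (b) is thus at most $n^{-1/5+o(1)}+n^{-\varepsilon/2+o(1)}\le n^{-\varepsilon/3}$.

**(c)** Compare $T_x$ with the complete $d$-regular tree. A non-tree edge removes one child at each of its ends. The extra edge leaves each node at least a fraction $(1-1/\lambda)^2\ge1/4$ of its descendants of depth $r$. By (b), the other non-tree edges remove $O(\lambda^rn^{-\varepsilon/3})=o(\lambda^{r-j})$ nodes of depth $r$ in total. The upper bounds are immediate, and (6) gives the landmark counts.

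**(d)** By (b), non-tree edges violate the first condition of cleanness for $O(\lambda^{\rho-a})$ nodes of $B(x,\rho+1)$.

Suppose that a path of length at most $R$ from $w$ first meets the arm of $v$ at depth $j>a$. Together with the initial part of the arm, it forms a path from $x$ to $w$ of length at most $j+R$. The node $v$ descends from the node reached after $j$ steps of this path. By (a), the number of such $v$ is at most

$$
\sum_{a<j\le\rho+1}O\big(1+\lambda^{j+R}/n^{1-\varepsilon/4}\big)\lambda^{\rho-j}=O(\lambda^{\rho-a}).
$$

Now apply (6).

For the second statement, a shortest path from $w$ to $v$ meets the arm at depth at most $a$, and from there its depth increases at every step. Trace it backward from $v$. While the depth exceeds $a$ it must use a tree edge, so it moves to the parent.

**(e)** Since $d\ge3$ and $\Gamma$ has at most one cycle, some edge at $x$ is a bridge of $\Gamma$. By (c), each side of this bridge contains $\Omega(s)$ landmarks of depth $\rho$. Hence, for every node $w$,

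$$
D(v,w)=\rho+\operatorname{dist}(x,w)\quad\text{for }\Omega(s)\text{ landmarks }v\text{ of depth }\rho. \tag{9}
$$

Take $w=x'\ne x$, and let $v$ be a landmark in (9) that is $(x',a_1)$-clean. If $\operatorname{dist}(x',v)\le\rho$, then by (d) a shortest path from $x'$ to $v$ reaches the ancestor of $v$ of depth $a_1$ within $a_1$ steps, and then follows the arm. This path lies in $\Gamma$, contradicting (9). Thus $v\in A(x)\setminus A(x')$.

Similarly, if $y$ is a neighbor of $x$, then $\operatorname{dist}(y,v)=D(y,v)$ for every $(y,a_3)$-clean $v\in B(x,\rho+1)$. Both sets in the last claim lie in this ball, so (d) completes the proof. ∎

We record two consequences. First, (a) and $\lambda\theta<1$ give, for any two nodes and any $b\le R$,

$$
\sum_{\gamma:\,|\gamma|\ge b}(|\gamma|+1)^2\theta^{|\gamma|}\le L^{O(1)}\theta^b, \tag{10}
$$

where $\gamma$ ranges over the paths between them.

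Second, we can pass from tuples of nodes to tuples of landmarks. Let $r\in\{\rho+1,R\}$ and $h\le a_5$. Suppose that, for each $x$, a set determined by $G$ contains an $O(\lambda^{-h})$ fraction of $B(x,r)^j$, with $j$ fixed. Then whp, for every $x$, it contains an $O(\lambda^{-h})$ fraction of $(S\cap B(x,r))^j$.

To see this, condition on the number $s'=\Omega(s)$ of landmarks in the ball. They are independent and uniform there. Hoeffding's (1963) inequality for U-statistics bounds the probability of an upward deviation $\lambda^{-h}$ by $\exp(-2\lfloor s'/j\rfloor\lambda^{-2h})=\exp(-n^{\Omega(1)})$. Tuples with repeated indices form an $O(1/s')$ fraction.

## Appendix B: Two Auxiliary Lemmas

A *bundle* for $(w_1,\dots,w_j)$ is a tuple of paths from $w_1$ to $w_2,\dots,w_j$. Its *length* is the number of distinct initial segments of these paths that have at least one edge. By adding the paths one at a time, we see that $O((\ell+1)^{2j}\lambda^\ell)$ bundles of length $\ell$ start at a given node.

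**Lemma 3.** *Consider a zero-field Ising model with couplings $\beta_e\in[0,\beta]$. For fixed $j\ge2$ and any nodes $w_1,\dots,w_j$, not necessarily distinct,*

$$
|\kappa(w_1,\dots,w_j)|\le\sum_{\text{bundles}}O\big((\ell+1)^j\theta^\ell\big),
$$

*where $\ell$ is the length of the bundle.*

*Proof.* Add an external field $h_v$ at each node $v$. The cumulant is the derivative of $\mathbb E\sigma_{w_1}$ in $h_{w_2},\dots,h_{w_j}$ at $h=0$.

By the construction of Weitz (2006), which applies to all two-spin systems, $\mathbb E\sigma_{w_1}$ equals the mean of the root spin in the tree of paths starting at $w_1$. In this tree, each path inherits the field of its endpoint and each edge inherits its coupling. Steps that close a cycle give additional leaves, whose spins are fixed independently of $h$.

The root mean is $\tanh H_{\rm root}$, where

$$
H_u=h_u+\sum_{v\text{ child of }u}g_{uv}(H_v),\qquad g_e(t)=\operatorname{artanh}(\tanh\beta_e\tanh t),
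$$

and fixed leaves contribute constants. On the real line, $|g_e'|\le\theta$. Each higher derivative of fixed order is $O(\theta)$.

By the chain rule, the cumulant is a sum over choices of one copy of each of $w_2,\dots,w_j$ in the tree. These choices are the bundles, and the chosen copies span, with the root, a subtree with $\ell$ edges.

Expand the derivative for one bundle by Faà di Bruno's formula. A term is specified by the at most $j$ places at which groups of differentiations merge, and by the groups that merge there. So there are $O((\ell+1)^j)$ terms. Each nonzero term contains a derivative of $g_e$ for every edge of the subtree, and at most $j$ of its factors are derivatives of order above one. It is therefore $O(\theta^\ell)$. ∎

Let $\mathcal F(W)$ be the family of connected subgraphs of $G$ that contain $W$ and have at most $ML$ edges and at most $m+5$ leaves. We claim that, for a large enough constant $M$ and all tuples $W$ with $2\le|W|\le m+3$,

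$$
|\kappa_G(W)|\le L^{O(1)}\sum_{F\in\mathcal F(W)}\theta^{|F|}+\theta^{(m+4)L}, \tag{11}
$$

$$
|\kappa_G(W)-\kappa_\Gamma(W)|\le L^{O(1)}\sum_{F\in\mathcal F(W),\ F\not\subseteq\Gamma}\theta^{|F|}+\theta^{(m+4)L}. \tag{12}
$$

For (11), apply Lemma 3. As $\lambda\theta<1$, bundles longer than $ML-1$ contribute at most the last term when $M$ is large. The union of a shorter bundle is a member of $\mathcal F(W)$ with no more edges than the length of the bundle. By (8), each member arises from $O(1)$ bundles.

For (12), increase the couplings of all edges outside $\Gamma$ together from $0$ to $\beta$. The derivative of $\kappa(W)$ in the coupling of $uv$ is the joint cumulant of the spins of $W$ and the product $\sigma_u\sigma_v$. By the formula of Leonov and Shiryaev (1959), it equals

$$
\kappa(W,u,v)+\sum_{W=W_1\sqcup W_2}\kappa(W_1,u)\,\kappa(W_2,v).
$$

Terms with an empty part vanish because spins have mean zero. Lemma 3 bounds the others by sums over one bundle or two. Together with $uv$, these bundles form a connected subgraph that contains $W$ and is not contained in $\Gamma$. Its number of edges is at most their total length plus one.

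Each member of $\mathcal F(W)$ arises in $O(L)$ ways. Total lengths above $ML-1$ contribute at most the last term, even after summing over the $O(n)$ edges $uv$. This proves (12).

We will use two more observations. Since $\theta=\lambda^{-\alpha}$ with $\alpha>1$, any family of subgraphs satisfies

$$
\sum_F\lambda^{-|F|}\le\lambda^{-b}\quad\Longrightarrow\quad\sum_F\theta^{|F|}\le\theta^b. \tag{13}
$$

Also, if $J$ is a nonempty union of $O(1)$ paths, then

$$
\text{at most }L^{O(1)}\lambda^e\text{ members of }\mathcal F(W)\text{ consist of }J\text{ and }e\text{ further edges}. \tag{14}
$$

Indeed, by (8) the further edges form $O(1)$ paths, which can be ordered so that each starts at a node already placed.

Now fix $h\in\{a_3,a_5\}$. A tuple is *spread* if its entries have depth greater than $h$ and distinct ancestors of depth $h$. The *outer arm* of an entry is its arm from depth $h$ onward. For a spread tuple $\mathbf w$, a *bypass* is a member of $\mathcal F(W(\mathbf w))$ that misses an edge of some outer arm. Put

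$$Y(\mathbf w)=\sum_{\text{bypasses }F}\lambda^{-|F|}.$$

**Lemma 4.** *Whp, for every $x$, every $1\le j\le m+3$ and $r\in\{\rho+1,R\}$, all but an $O(\lambda^{-h})$ fraction of the tuples $\mathbf w\in B(x,r)^j$ are spread and satisfy $Y(\mathbf w)\le\lambda^{-j\rho}n^{-\varepsilon/10}$.*

*Proof.* Let $t=\lceil100/\varepsilon\rceil$, and define

$$
\Xi_x=\sum Y(\mathbf w_1)\cdots Y(\mathbf w_t),
$$

where the sum is over $\mathbf w_1,\dots,\mathbf w_t\in B(x,R)^j$ whose concatenation is spread. Expand the product. A term consists of the tree $\mathcal A$ formed by the $tj$ arms and of bypasses $F_1,\dots,F_t$. Its weight is $\lambda^{-\sum_i|F_i|}$.

Let $F^*=\bigcup_iF_i$ and $H=\mathcal A\cup F^*$. Let $p$ be the cycle rank of $H$, and let $q$ be the number of outer arms not contained in $F^*$. We prove two lower bounds on $p$.

*First, $p\ge q(1-1/m)$.* Let $\mathcal A_0$ be the part of $\mathcal A$ of depth at most $h$, and suppose that $\mathcal A_0\cup F^*$ has $1+c$ components. If $j<m$, every $F_i$ contains $x$, so $c=0$. Otherwise, each component that misses $\mathcal A_0$ contains some $F_i$, and hence at least $m$ entries whose outer arms are not contained in $F^*$. In both cases $c\le q/m$.

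In $\mathcal A_0\cup F^*$, the number of edges minus the number of nodes is at least $-1-c$. The $q$ incomplete outer arms are edge-disjoint and have both ends in this graph. Adding each of them raises this difference by at least one. Hence $p\ge q-c$.

*Second, $p\ge t/2$.* Each $F_i$ misses an edge of the outer arm of some entry $w$ of $\mathbf w_i$, and contains a path from $w$ to another node of $W(\mathbf w_i)$. This path must leave $\mathcal A$ at a node of that outer arm and later return to $\mathcal A$. The $t$ departure nodes are distinct.

Contract $\mathcal A$ to one node, which preserves the cycle rank. The $t$ excursions form a connected multigraph of minimum degree at least two, in which the contracted node has degree at least $t$. Its cycle rank is at least $t/2$.

We now bound the expectation of $\Xi_x$ on the event (8), applied with the constant $t(M+j)$. On that event $H$ has bounded cycle rank, and it has $O(1)$ leaves. Each arm and each $F_i$ is specified inside $H$ by $O(1)$ nodes and $O(1)$ further choices. So there are $L^{O(1)}$ types of $H$ with these subgraphs marked.

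Moreover, $|H|\le\sum_i|F_i|+tjh+qR$. By (7), the expected total weight of one type is

$$
O\big(\lambda^{tjh+qR}n^{-p}\big)\le n^{q(1-\varepsilon/2)-p+o(1)}\le n^{-\varepsilon p/4+o(1)}\le n^{-\varepsilon t/8+o(1)}.
$$

Here we used $(1-\varepsilon/2)/(1-1/m)\le1-\varepsilon/4$. By Markov's inequality, whp $\Xi_x\le n^{2-\varepsilon t/8}$ for every $x$.

By Lemma 1(c), an $O(\lambda^{-h})$ fraction of $B(x,r)^j$ is not spread. The same bound holds for the tuples that use one of $tj$ prescribed ancestors of depth $h$.

Suppose that the spread tuples violating the bound on $Y$ form a fraction at least $c'\lambda^{-h}$, for a large constant $c'$. We can then choose $t$ of them in turn, keeping the concatenation spread, with at least $\lambda^{j\rho}n^{-o(1)}$ choices each time. This gives $\Xi_x\ge n^{-\varepsilon t/10-o(1)}$, which is a contradiction because $\varepsilon t/40\ge5/2$. ∎

## Appendix C: Proof of Proposition 1

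Take $h=a_5$. Discard from $B(x,R)^j$ the exceptional tuples of Lemma 4 and the tuples with an entry of depth less than $\rho-a_5$. They form an $O(\lambda^{-a_5})$ fraction.

Also discard the tuples with an arm within distance $a_6$ of an edge outside $\Gamma$. An edge of depth $i$ has $O(\lambda^{a_6})$ nodes within this distance, and each is an ancestor of an $O(\lambda^{a_6-i})$ fraction of $B(x,R)$. By Lemma 1(b), we lose a fraction $O(\lambda^{2a_6}n^{-\varepsilon/3})=O(\lambda^{-a_5})$.

Apply (12) to a remaining tuple. By (13), the bypasses contribute at most $\theta^{j\rho+\varepsilon L/10}$ to the sum. Any other $F\not\subseteq\Gamma$ contains all outer arms, which have at least $j(\rho-2a_5)$ edges in total. It needs at least $a_6$ further edges to reach an edge outside $\Gamma$. By (14), these subgraphs contribute at most

$$L^{O(1)}\theta^{j(\rho-2a_5)}(\lambda\theta)^{a_6}.$$

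Since $a_6\gg a_5$, inequality (2) follows. The argument at the end of Appendix A transfers the statement to tuples of landmarks. ∎

## Appendix D: Proof of Proposition 2

Take $h=a_3$. Let $U\in B(x,\rho+1)^m$ satisfy the conclusion of Lemma 4 and have all depths at least $\rho-a_3$. All but an $O(\lambda^{-a_3})$ fraction of tuples of nodes qualify, and hence so do all but such a fraction of tuples of landmarks. We bound $\kappa_G(U,w)$ by (11), noting that $\mathcal F(U,w)\subseteq\mathcal F(U)$.

A bypass of $U$ has $O(L)$ nodes, so

$$
\sum_w\ \sum_{\text{bypasses }F\ni w}\lambda^{-|F|}=O(L)\,\lambda^{-m\rho}n^{-\varepsilon/10}.
$$

The inner sum thus exceeds $\lambda^{-(m+1)\rho}n^{-\varepsilon/20}$ for only $O(L)\lambda^\rho n^{-\varepsilon/20}$ nodes $w$. By (6), applied to all $x$ and $U$, at most $sn^{-\varepsilon/30}$ of these nodes are landmarks. For every other $w$, inequality (13) bounds the contribution of the bypasses by $\theta^{(m+1)\rho+\varepsilon L/20}$.

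A member of $\mathcal F(U,w)$ that is not a bypass contains the outer arms of $U$. It also contains a path from $w$ to them that shares no edge with them. If $w$ is farther than $R-a_3$ from the arms, then (10) and (14) bound the total contribution of these subgraphs by

$$L^{O(1)}\theta^{m(\rho-2a_3)+R-a_3}.$$

Since $R-\rho=a_4\gg a_3$, we obtain $|\kappa_G(U,w)|<\theta^{(m+1)\rho+a_3}$. ∎

## Appendix E: Proof of Lemma 2

If $v$ and $w$ are joined by one path in $\Gamma$, then $C(v,w)=\theta^{D(v,w)}$. Otherwise they are joined by two paths, which share $\ell$ edges and use complementary arcs of the cycle, of lengths $i\le i'$. In that case

$$
C(v,w)=\theta^\ell\,\frac{\theta^i+\theta^{i'}}{1+\theta^{i+i'}},\qquad D(v,w)=\ell+i .
$$

This proves (4).

**A probe acts as one spin.** Let $z$ and $b$ be the ancestors of $U$ of depths $2a_2$ and $a_2$. The descendants of $b$ form a tree that is attached to the rest of $\Gamma$ only through $b$. Apply fields $h_u$ at the entries of $U$, and let $\phi(h)$ be the mean of $\sigma_z$ in the model restricted to the descendants of $z$.

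Summing out the proper descendants of $z$ multiplies the zero-field law of the remaining spins by $1+\phi\sigma_z$. Under the new law, $\sigma_{v'}$ has mean $\phi\,C(z,v')$. The third cumulant of $\sigma_v,\sigma_{v'},\sigma_w$ is

$$
\phi\,\kappa_\Gamma(z,v,v',w)+2\phi^3C(z,v)C(z,v')C(z,w).
$$

Let $K$ and $K_3$ be the mixed derivatives of $\phi$ and $\phi^3$ in all $m$ fields at zero. Differentiating gives

$$
\begin{aligned}
\kappa_\Gamma(U,v')&=K\,C(z,v'),\\
\kappa_\Gamma(U,v,v',w)&=K\,\kappa_\Gamma(z,v,v',w)+2K_3\,C(z,v)C(z,v')C(z,w).
\end{aligned} \tag{15}
$$

**Bounds on $K$ and $K_3$.** The function $\phi$ is built from the functions $\tanh h_u$ by two operations. Passing up an edge multiplies a mean by $\theta$. Joining two branches combines their means $f,g$ into $(f+g)/(1+fg)$.

Replace every function $f(h)$ by $-\mathrm i f(\mathrm ih)$. The initial functions become $\tan h_u$, and the second operation becomes

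$$\frac{f+g}{1-fg}=f+g+f^2g+fg^2+\cdots.$$

All Taylor coefficients are now nonnegative.

We claim that at each node $y$, for every set $I$ of odd size among the entries below $y$, the coefficient of $\prod_{u\in I}h_u$ is at least $\prod_{u\in I}\theta^{D(y,u)}$. Passing up an edge preserves this property, since $\theta\ge\theta^{|I|}$. When two branches are joined, $I$ splits into a part of odd size and a part of even size. If the even part is empty, use the term $f$ or $g$. Otherwise split it into two odd parts and use $f^2g$ or $fg^2$. This proves the claim.

As $m$ is odd, $|K|\ge\theta^{m(\rho+1-2a_2)}$. Together with $C(z,v')\ge\theta^{2a_2+\operatorname{dist}(x,v')}$, this gives the stated lower bound on $|\kappa_\Gamma(U,v')|$.

By the product rule, $K_3$ is a sum of $O(1)$ products $\kappa(z,U_1)\kappa(z,U_2)\kappa(z,U_3)$ in the subtree of $z$, where $U_1,U_2,U_3$ partition $U$. The arms are disjoint from depth $2a_2+a_1$ onward. Lemma 3 therefore gives $|K_3|\le L^{O(1)}\theta^{m(\rho-1-2a_2-a_1)}$.

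Griffiths' (1967) inequality gives $C(b,v)C(b,w)\le C(v,w)$. Hence

$$
|K_3/K|\,C(z,v)C(z,w)\le L^{O(1)}\theta^{2a_2-m(a_1+2)}\,C(v,w)=o(C(v,w)).
$$

By (15), the ratio in (3) is thus

$$
\frac{|\kappa_\Gamma(z,v,v',w)|}{2C(z,v')}+o(C(v,w)). \tag{16}
$$

**The fourth cumulant.** Every zero-field ferromagnetic Ising model satisfies

$$0\le-\kappa(z,v,v',w)\le2\,\kappa(z,v')\,\kappa(v,w)$$

(Aizenman 1982). This proves (3).

If $v'$ is a twin, let $y$ be the deepest common ancestor of $v$ and $v'$. Neither $z$ nor $w$ descends from $y$. Condition on $\sigma_y$ and on all spins outside its subtree. Then $\sigma_v$ and $\sigma_{v'}$ are independent, with means $\theta^{D(y,v)}\sigma_y$ and $\theta^{D(y,v')}\sigma_y$. It follows that

$$
\kappa_\Gamma(z,v,v',w)=-2\theta^{D(y,v)+D(y,v')}C(z,y)C(y,w)=-2C(z,v')C(v,w).
$$

Substituting in (16) proves the claim about twins.

For $U=(x)$, expression (16) holds with $z=x$ and no error term, and the lower bound follows from (4). ∎

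## Appendix F: Proof of Proposition 3

Put $B=S\cap B(x,R)$, so that $|B|=O(s\lambda^{a_4})$.

Suppose first that $\mu$ is of the first kind. In this proof, "probe" means a probe that satisfies the atom bound of Definition 3. By that bound, a property that fails on an $O(\lambda^{-a_3})$ fraction of $(S\cap B(x,\rho+1))^m$ fails on probes of total mass $o(1)$. By the bound on the first marginal, the probes that do not avoid a given node have mass $O(L\lambda^{-a_2})=o(1)$.

**The exceptional set.** Call a node $w\in B$ *unreliable* if the probes $U$ for which $(U,w)$ violates (2) have mass above $0.01$. Define unreliable triples in $B^3$ in the same way. By Proposition 1, the number of unreliable nodes is at most

$$
100\,(\lambda^{3a_2}/s)^m\,O(\lambda^{-a_5})\,|B|^{m+1}\le s\lambda^{-a_5/2}.
$$

Likewise, there are at most $s^3\lambda^{-a_5/2}$ unreliable triples.

Call a pair $(v,w)$ unreliable if $(v,v',w)$ is unreliable for more than $s\lambda^{-a_4}$ nodes $v'$. At most $s\lambda^{2a_4-a_5/2}$ nodes $w$ occur in more than $s\lambda^{-a_4}$ unreliable pairs $(v,w)$. Let $Z$ consist of these nodes, the unreliable nodes, and $Q\setminus B$.

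It remains to bound $|Q\setminus B|$. Let $w\in Q\setminus B$. If $u$ is $(w,a_3)$-clean, then $w$ is farther than $R-a_3$ from the arm of $u$, since otherwise $\operatorname{dist}(x,w)\le R$. By Lemma 1(d), (5) and the definition of $Q$, the node $w$ is therefore one of the exceptions in Proposition 2 for probes of mass at least $0.4-o(1)$. Averaging over the probes gives $|Q\setminus B|\le3sn^{-\varepsilon/30}$. Thus $|Z|=O(s\lambda^{-a_4})$.

**Nearby landmarks belong to $Q$.** Let $w$ be a reliable landmark in $B(x,\rho+1)$. By Lemma 2, (2) and (5), probes of mass at least $0.8$ satisfy $|\hat\kappa(U,w)|\ge\frac12\theta^{(m+1)\rho+1}$. Hence $w\in Q$.

**The distances.** Suppose that $(v,v',w)\in B^3$ and $v'$ are both reliable. For probes of mass at least $0.8$, Lemma 2 applies and both relevant tuples satisfy (2).

For these probes, the denominator in (3) is at least $\theta^{mρ+R}$. Replacing $\kappa_\Gamma$ by $\hat\kappa$ therefore changes the denominator by a factor $1+o(1)$. The error in the numerator changes the ratio by $O(\theta^{2\rho+a_5-a_4})$, which is $o(C(v,w))$ because $C(v,w)\ge\theta^{2R}$. So $r(v,v',w)\le(1+o(1))C(v,w)$, and $r(v,v',w)=(1+o(1))C(v,w)$ if $v'$ is a twin.

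Now fix $w\in Q\setminus Z$. Exclude the landmarks $v\in B(x,\rho+1)$ for which one of the following holds:

- The pair $(v,w)$ is unreliable.
- The depth of $v$ is less than $a_3$.
- The node $v$ shares its ancestor of depth $a_3$ with $w$ or with an end of the extra edge.

This excludes $O(s\lambda^{-a_3})$ landmarks. For any other $v$, the estimates above hold for all but $O(s\lambda^{-a_4})$ nodes $v'\in Q$. By Lemma 1(c), the set $Q$ contains $\Omega(s\lambda^{-a_3})$ twins for $(v,w)$.

The rank used in line 3 is much larger than the first of these numbers and much smaller than the second. Hence $r(v,w)=(1+o(1))C(v,w)$. By (4) and $2\theta<\nu<1$, line 4 returns $D(v,w)$.

**The second kind of state.** If $\mu$ is the point mass on $(x)$, Lemma 3 and (10) give

$$
\kappa_G(x,w)\le L^{O(1)}\theta^R\qquad\text{for }w\notin B(x,R). \tag{17}
$$

So $Q\subseteq B$. Call a node or triple unreliable if it violates (2) with $j=1$ or $j=3$. The same counts hold, and the rest of the proof applies with $m$ replaced by $0$. ∎

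## Appendix G: Proof of Proposition 4

**Depths.** Let $w\in Q\setminus Z$. Every $v\in A(x)$ satisfies $D(v,w)\le\rho+\operatorname{dist}(x,w)$, and by (9) equality holds for $\Omega(s)$ of them. The errors in $A$ and in $\hat D$ affect $O(s/L)$ values. Hence $f(w)=\operatorname{dist}(x,w)$.

**The sets.** Let $u\in\Sigma_{\rho+1}\setminus Z$, and let $y$ be its ancestor of depth one. By Proposition 3, $X(u)$ differs in $O(s\lambda^{-a_3})$ elements from

$$
X^*(u)=\{v\in S\cap B(x,\rho+1):D(v,u)\le2\rho\}\ \supseteq\ \{v\in S:D(y,v)\le\rho\}. \tag{18}
$$

For each neighbor $y$ of $x$, equality holds in (18) for $\Omega(s)$ choices of $u$. To see this, choose a bridge of $\Gamma$ at $y$. Take $xy$ if it is a bridge. Otherwise $y$ lies on the unique cycle, and we take an edge at $y$ outside the cycle, which leads to a child of $y$.

Let $u$ be any landmark of depth $\rho+1$ below this bridge. A node $v\in B(x,\rho+1)$ below the bridge has $D(y,v)\le\rho$, and any other node has $D(v,u)=\rho+D(y,v)$. This gives equality in (18), and Lemma 1(c) gives the count.

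By Lemma 1(e), we conclude two things. For every neighbor $y$ there is a supported set $X_y$ with $|X_y\triangle A(y)|=O(s\lambda^{-a_3})$. Also, every supported set is within $s/L^2$ of some $X(u')$ with $u'\notin Z$, so it misses at most $2s/L^2$ elements of $A(y)$ for some neighbor $y$.

Say that $X$ *represents* $y$ if $|X\triangle A(y)|\le5s/L^2$. We show by induction along the scan that the kept sets represent distinct neighbors.

First, once $X_y$ has been scanned, some kept set represents $y$. Either $X_y$ is kept, or it is rejected because of a kept set representing some $y'$. In the second case $|A(y')\setminus A(y)|=O(s/L)$, so $y'=y$ by Lemma 1(e).

Now let $X$ be the next kept set, and choose $y$ with $|A(y)\setminus X|\le2s/L^2$. No earlier kept set represents $y$, since $X$ would then be rejected. So $X_y$ was not scanned before $X$, which gives $|X|\le|X_y|$. It follows that $X$ represents $y$.

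At the end of the scan there is exactly one kept set for each neighbor, and it meets the requirement of Definition 3.

**The probes.** We have $|\Sigma_\rho|=\Theta(s)$, which gives the bound on the first marginal of $\mu'$. With probability $1-o(1)$, the node $u_1$ lies outside $Z$, and no end of the extra edge descends from its ancestor $z$ of depth $2a_2+1$.

In this case, a node $v$ of depth $\rho$ satisfies $D(v,u_1)\le2(\rho-2a_2-1)$ exactly when it descends from $z$. So $P(u_1)$ differs in $O(s\lambda^{-a_3})$ elements from the set of landmarks of depth $\rho$ below $z$, which has size $\Theta(s\lambda^{-2a_2})$. Each resulting tuple thus has mass $O((\lambda^{2a_2}/s)^m)$.

With probability $1-o(1)$, in addition, all entries have depth $\rho$ and descend from $z$. By Lemma 1(c), they also have distinct ancestors of depth $2a_2+a_1-1$ with probability $1-o(1)$. On these events, each entry takes any given value with probability $O(1/s)$. By Lemma 1(d), all entries are then $(y,a_1)$-clean for every neighbor $y$, with probability $1-o(1)$.

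For such a tuple, the arms in $T_y$ contain the arms in $T_x$ from depth $a_1$ onward, and depths in the two trees differ by at most one. The tuple is therefore a probe at $y$. ∎

## Appendix H: Proof of Theorem 1

A cumulant of order at most $m+3$ is a fixed polynomial in moments that lie in $[-1,1]$. By Hoeffding's inequality and a union bound, (5) holds whp once $N\ge L^2\theta^{-2(m+4)L}$. Since $m+4\le8/\varepsilon+6\le9.5/\varepsilon$ and $\theta^{-L}=n^\alpha$, it suffices that $N\ge n^{20\alpha/\varepsilon}$. Hence $\mathcal E$ holds whp, and we assume that it does.

Let $o$ be an observed node. By (17), $A_o\subseteq B(o,R)$. Consider a landmark in this ball that satisfies (2) with $x=o$ and $j=1$. By (4), it belongs to $A_o$ exactly when it belongs to $A(o)$. Therefore

$$|A_o\triangle A(o)|=O(s\lambda^{a_4-a_5})\le s/L,$$

and line 2 stores a valid state.

By Proposition 4 and induction, every pair produced in line 3 is a state for a node of $G$. By Lemma 1(e), the sets of two states differ in at most $2s/L$ elements if and only if the states belong to the same node. Line 3 thus performs a graph search of $G$. As $G$ is connected, it finds every node and every edge, and nothing else. The same separation shows that line 4 assigns the labels correctly.

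The algorithm uses $O(|S|^{m+3}+n|S|^3)=O(n^{10})$ cumulants, each computed in $O(N)$ operations. It calls Algorithm 2 once per node. Each distribution has at most $|S|^m=O(n^9)$ atoms, so all medians and probabilities can be computed by enumeration within the stated time. ∎

## Appendix I: Proof of Theorem 2

There are $n^{(d/2+o(1))n}$ labeled $d$-regular graphs (Bollobás 2001), and an isomorphism class contains at most $n!$ of them. So every class has probability at most $\pi=n^{-\Omega(n)}$.

Lemma 3 with $j=2$ gives $\sum_w\kappa_G(v,w)=O(1)$ for every $v$. Let $\eta$ be the sum of the correlations over unordered pairs of distinct observed nodes. Then $\mathbb E\eta=O(k^2/n)=O(n^{-1/2})$, so whp $\eta\le n^{-2/5}$. Call such a choice of the graph and the observed nodes *typical*.

Index the observed nodes by $[k]$, and write $\sigma_I=\prod_{i\in I}\sigma_i$. The observed spins take the value $\tau\in\{-1,1\}^k$ with probability

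$$2^{-k}\sum_{I\subseteq[k]}\mathbb E[\sigma_I]\,\tau_I .$$

Odd moments vanish. By Griffiths' inequality and the Gaussian inequality of Newman (1975), an even moment $\mathbb E\sigma_I$ is nonnegative and is at most the sum, over the pairings of $I$, of the products of the pair correlations. Thus $\sum_{|I|=2i}\mathbb E\sigma_I\le\eta^i$.

Put $t=\lfloor\log n/(4\log k)\rfloor\ge1$, so that $N\le n^{(t+1)/3}$. In a typical instance, the moments of order above $2t$ sum to at most $2n^{-2(t+1)/5}$. There are at most $k^{2t}\le\sqrt n$ moments of order between $1$ and $2t$.

Group the typical instances according to these low-order moments, rounded to multiples of $n^{-t-2}$. There are $\exp(O(\sqrt n\log^2n))$ groups. Within a group, the laws of one sample are within total variation distance $O(n^{-2(t+1)/5})$. The laws of $N$ samples are therefore within distance $o(1)$.

Choose one reference instance in each group. Replacing the data by samples from the reference instance of its group changes the success probability by $o(1)$. For a fixed reference instance, the output of the estimator is independent of $G$, so it is isomorphic to $G$ with probability at most $\pi$. Summing over the groups bounds the success probability by

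$$o(1)+\exp(O(\sqrt n\log^2n))\,\pi=o(1).$$

For the second statement, the empirical moments of order at most $j$ take at most $(N+1)^{k^j}$ joint values. Summing over these values in the same way bounds the success probability by $(N+1)^{k^j}\pi$. For polynomial $N$, this is bounded away from zero only if $k^j=\Omega(n)$. ∎
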